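\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb F}
\newcommand{\Fb}{\overline{\mathbb F}}
\newcommand{\Hw}{\widehat H}
\newcommand{\Rl}{R^*_{\mathsf{lin}}}
\newcommand{\Ru}{R^*_{\mathsf{unc}}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{The Many-Worker Limit of Data Shuffling\\ with Linearly Coded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In data shuffling, a master node repeatedly redistributes $N$ data points among $K$ workers over a broadcast link, and each worker can store $S$ points. The optimal worst-case load is known when the storage is uncoded. We allow the storage to be any linear function of the data-set over any finite field, and we put no restriction on the broadcasts or the decoders. Writing $M=KS/N$, we prove for all $K$, $N$ and $S$ that the optimal load lies between $(1-5(S/N)^{1/5})N/M$ and $N/M$. In particular, for every fixed real $M\ge1$, the optimal load per data point tends to $1/M$ as $K$ grows. Uncoded storage attains this limit when $M$ is an integer. At every other $M$ it loses a constant factor, which reaches $9/8$ at $M=3/2$.
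\end{abstract}

\section{Introduction}

Distributed learning algorithms give each worker a fresh batch of data in every epoch. Moving these batches is expensive, and spare storage at the workers can reduce the cost by serving as side information for a coded broadcast. Attia and Tandon \cite{AT16} formulated the tradeoff between storage and worst-case communication. They determined it for two and three workers, under the assumption that the spare storage is uncoded. Under this assumption the tradeoff is now known for any number of workers \cite{AT19,EM}.

This paper asks what happens when the storage itself is coded. We focus on large systems, in which each worker can hold a few batches but only a small fraction of the data-set. Let $M$ be the storage measured in batches. Our contributions are as follows.

\noindent$\bullet$ We construct binary linear schemes whose load approaches a fraction $1/M$ of the data-set, for every real $M\ge1$ and any number of workers. For non-integer $M$ and large $K$, this beats the uncoded optimum by a constant factor.

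\noindent$\bullet$ We prove a converse for linear storage with arbitrary delivery. It matches the schemes asymptotically whenever the stored fraction of the data-set tends to zero, including when $M$ stays bounded. This is the main contribution. It rests on a lemma showing that workers can be merged into groups while almost preserving an entropy inequality satisfied by their storages.

\textbf{Related Work:} Coded shuffling was proposed by Lee et al.\ \cite{Lee}, building on the coded caching of Maddah-Ali and Niesen \cite{MAN}. The closest results to ours are the lower bound of Attia and Tandon \cite{AT19} and the matching scheme and converse of Elmahdy and Mohajer \cite{EM}, all for uncoded storage.

In caching, coded placement is known to help for small caches \cite{MAN,CFL}. For $N$ users and $N$ files, G\'omez-Vilardeb\'o \cite{GV} achieves load $N-(N+1)/(j+1)$ with cache size $1/j$, for $j=1,\dots,N$. By the reduction in Section~\ref{sec:red}, his codes already give our upper bound at the points $M=1+1/j$, and \cite{EM} gives it at integer $M$. Our construction covers all the values in between. On the converse side, the caching tradeoff with arbitrary placement is known within a factor of about two \cite{YMA}, which is too coarse to detect the gains studied here.

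Our converse uses three known tools: Harder--Narasimhan filtrations of vector spaces \cite{FW}, the discrete Brascamp--Lieb inequality \cite{BCCT,Christ}, and the folded Wronskian argument of Guruswami and Kopparty for subspace designs \cite{GK}. Subspace designs and Brascamp--Lieb inequalities have been combined before, for list recovery \cite{BCDZ}.

\section{System Model}

We use the model of \cite{AT16}, with symbols from a finite field $\F$. The data-set $A=(x_1,\dots,x_N)$ consists of independent points, each uniform on $\F^d$. Entropies are taken to base $|\F|$, so $H(A)=Nd$. The number of workers $K\ge2$ divides $N$.

At iteration $t$, a shuffle partitions the points into batches $A^t_1,\dots,A^t_K$ of $N/K$ points each. Worker $k$ stores a function $Z^t_k$ of $A$, consisting of at most $Sd$ symbols, with
\begin{equation}\label{eq:proc}
H(A^t_k\mid Z^t_k)=0 .
\end{equation}
The initial placement is free. We write $M=KS/N\in[1,K]$.

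\subsection{Data Delivery Phase}
When the next shuffle is revealed, the master broadcasts a function $X$ of $A$ such that
\begin{equation}\label{eq:dec}
H(A^{t+1}_k\mid Z^t_k,X)=0\quad\text{for all }k .
\end{equation}

\subsection{Storage Update Phase}
Worker $k$ then computes $Z^{t+1}_k$ from $Z^t_k$ and $X$. All functions may depend on the shuffles revealed so far, but not on future ones.

\begin{definition}[Worst-case load]
A scheme has load $R$ if every broadcast has at most $Rd$ symbols, for every sequence of shuffles. It has \emph{linear storage} if every $Z^t_k$ is an $\F$-linear function of $A$. We denote by $\Rl$ the infimum of the loads of schemes with linear storage, over all $\F$ and $d$.
\end{definition}

The broadcasts and decoders in this definition may be nonlinear. Uncoded storage, in which each worker keeps a subset of the data bits, is a special case of linear storage. We denote its optimal load by $\Ru$. It is shown in \cite{AT19,EM} that $\Ru=N/M-N/K$ at integer $M$, with linear interpolation in between. For $M=m+\theta$ with $m$ an integer and $0\le\theta<1$, this reads
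\begin{equation}\label{eq:unc}
\Ru=\frac NM\left(1+\frac{\theta(1-\theta)}{m(m+1)}\right)-\frac NK .
\end{equation}

\section{Main Results}

\begin{theorem}\label{th:ach}
For all $K$, $N$ and $S$, we have $\Rl\le N/M$. If $1/M$ is a dyadic rational, the load $N/M$ is attained over every finite field by a scheme whose maps are all linear.
\end{theorem}

\begin{theorem}\label{th:con}
For all $K$, $N$ and $S$, we have $\Rl\ge(1-\varepsilon)N/M$, where
\begin{equation}\label{eq:eps}
\varepsilon=\min\left\{4\Big(\frac{M^2}{K}\Big)^{1/3},\ \frac1M+4\Big(\frac MK\Big)^{1/3}\right\}\le5\Big(\frac SN\Big)^{1/5}.
\end{equation}
\end{theorem}

Together with \eqref{eq:unc}, the two theorems give the following.

\begin{corollary}\label{cor}
As $S/N\to0$, we have $\Rl=(1+o(1))\,N^2/(KS)$, uniformly in the other parameters. In particular, for fixed $M=m+\theta\ge1$ and any dependence of $N$ on $K$,
\[
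\lim_{K\to\infty}\frac{\Rl}{N}=\frac1M,
\qquad
\lim_{K\to\infty}\frac{\Ru}{\Rl}=1+\frac{\theta(1-\theta)}{m(m+1)} .
\]
\end{corollary}

The limiting tradeoff is thus a strictly convex curve. The corner points of the uncoded tradeoff lie on it, so linear storage cannot improve them to first order. Memory sharing between two different points of the curve is never optimal. For finite $K$, Theorem~\ref{th:ach} improves on \eqref{eq:unc} as soon as $K\theta(1-\theta)>Mm(m+1)$.

\section{Proof of Theorem \ref{th:ach} (Achievability)}

\subsection{Reduction to a single round}\label{sec:red}
Consider $N$ virtual users, and regard the data-set as a column vector $x\in\F^{Nd}$. A \emph{$(d,z,\rho)$ code} consists of cache matrices $E_k\in\F^{z\times Nd}$ for $k\in[N]$ and, for every permutation $\pi$ of $[N]$, a broadcast matrix $B_\pi\in\F^{\rho\times Nd}$ and decoding matrices $G^\pi_k,C^\pi_k$, such that
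\begin{equation}\label{eq:code}
x_{\pi(k)}=G^\pi_kB_\pi x+C^\pi_kE_kx\quad\text{for all }k\text{ and }x .
\end{equation}
Call $\beta\in(0,1]$ \emph{attainable} if there is a code with $z=(1/\beta-1)d$ and $\rho=\beta Nd$.

Such a code gives a shuffling scheme. Each worker is permanently assigned $N/K$ virtual users, and it stores their caches together with its current batch. Its storage is $S=(N/K)(1+z/d)$, that is, $M=1/\beta$.

\noindent\underline{Data Delivery:} The master picks a permutation $\pi$ that maps the virtual users of each worker onto that worker's new batch, and it sends $B_\pi x$. The load is $\beta N=N/M$.

\noindent\underline{Storage Update:} Each worker replaces its old batch by the new one and leaves the caches unchanged.

\subsection{Two operations on codes}

\begin{claim}\label{cl:half}
If $\beta$ is attainable, so is $\beta/2$.
\end{claim}
\begin{proof}
We first arrange that user $k$ reads the broadcast only through a matrix $G_k\in\F^{d\times\rho}$ that does not depend on $\pi$. Let each point consist of $N!$ layers, indexed by permutations $\tau$. In layer $\tau$, apply the given code to the reordered data $(x_{\tau(1)},\dots,x_{\tau(N)})$. The demand $\pi$ becomes $\sigma=\tau^{-1}\pi$ in that layer, so every $\sigma$ occurs in exactly one layer. List the blocks of the broadcast in a fixed order of $\sigma$, and take $G_k=\bigoplus_\sigma G^\sigma_k$. This multiplies $d,z,\rho$ by $N!$. We keep the same notation for the enlarged code, in which $\rho$ is even.

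Now let each point be a $d\times\rho$ matrix, so that $x$ is an $Nd\times\rho$ matrix. User $k$ caches $E_kx$ and $xG_k^{\mathsf T}$. For the demand $\pi$, form the $\rho\times\rho$ matrix $Y=B_\pi x$ and broadcast the entries of $Y-Y^{\mathsf T}$ above the diagonal. These determine $Y-Y^{\mathsf T}$ in every characteristic. User $k$ computes
\[
G_kY=G_k(Y-Y^{\mathsf T})+\big(B_\pi\,xG_k^{\mathsf T}\big)^{\mathsf T},
\]
and decodes $x_{\pi(k)}$ column by column from $G_kY$ and $E_kx$.

After padding the broadcast, the new parameters are $d'=d\rho$, $z'=z\rho+Nd^2$ and $\rho'=\rho^2/2$. Hence $z'/d'=2/\beta-1$ and $\rho'=(\beta/2)Nd'$.
\end{proof}

\begin{claim}\label{cl:flip}
If $\beta<1$ is attainable, so is $1-\beta$.
\end{claim}
\begin{proof}
Stack the $E_k$ into an $Nz\times Nd$ matrix $E$. For any block size, let $P_\pi$ be the block permutation matrix with $(P_\pi x)_k=x_{\pi(k)}$. By \eqref{eq:code}, $E$ is the cache matrix of a $(d,z,\rho)$ code if and only if, for every $\pi$, some block diagonal $C$ satisfies $\rank(P_\pi-CE)\le\rho$.

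The matrices $I-FG$ and $I-GF$ always have the same nullity. Using this and then transposing, we see that
\[
P_\pi-CE,\qquad I_{Nd}-P_\pi^{-1}CE,\qquad I_{Nz}-EP_\pi^{-1}C,\qquad I_{Nz}-C^{\mathsf T}P_\pi E^{\mathsf T}
\]
all have the same nullity, which is at least $Nd-\rho$. Write $C^{\mathsf T}P_\pi=P_\pi\widetilde C$, where $\widetilde C$ is block diagonal with the blocks of $C^{\mathsf T}$ reordered. Then
\[
\rank(P_{\pi^{-1}}-\widetilde CE^{\mathsf T})\le Nz-(Nd-\rho)=(1-\beta)Nz .
\]
This holds for every $\pi$, so $E^{\mathsf T}$ is the cache matrix of a $(z,d,(1-\beta)Nz)$ code. Finally, $d/z=1/(1-\beta)-1$.
\end{proof}

On storage values, Claim~\ref{cl:flip} acts as $M\mapsto M/(M-1)$. The same reflection appears in the study of sums of projections \cite{KRS}.

The value $\beta=1$ is attainable by broadcasting everything. We obtain every dyadic $\beta\in(0,1)$ by induction on its denominator. If $\beta\le1/2$, apply Claim~\ref{cl:half} to $2\beta$. If $\beta>1/2$, first obtain $1-\beta$ in that way and then apply Claim~\ref{cl:flip}. For general $M$, every dyadic $\beta\in[1/M,1]$ respects the storage constraint, and we let $\beta$ decrease to $1/M$. This proves Theorem~\ref{th:ach}.

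\begin{example}[$M=8/5$]
The sequence $1\to\frac12\to\frac14\to\frac34\to\frac38\to\frac58$ gives load $0.625N$. The best uncoded scheme has load $0.7N-N/K$.
\end{example}

\section{Proof of Theorem \ref{th:con} (Converse)}

\begin{remark}[Outline]
The storages have total size $M\,H(A)$. If they are spread evenly over the data, conditioning on $X$ lowers the sum of their entropies by at most $M\,H(X)$. Now split the workers into large groups, and let each worker receive the batch of the next worker in its group. Given $X$, a group can be described with nearly one batch less per worker, a total saving of nearly $H(A)$. This suggests $M\,H(X)\gtrsim H(A)$. Two things are needed to make it a proof: a weighting that corrects for uneven storage, and a choice of groups that preserves the evenness. Lemma~\ref{lem:group} supplies both.
\end{remark}

\subsection{The grouping lemma}
A \emph{weighted entropy} is a functional $\Hw(\,\cdot\mid\cdot\,)=\sum_lw_lH(\,\cdot\mid\cdot\,,Y_l)$, where $w_l>0$ and the $Y_l$ are fixed functions of $A$. It obeys the chain rule, and conditioning does not increase it. For a set $I$ of indices we write $L_I=(L_e)_{e\in I}$.

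\begin{lemma}\label{lem:group}
Let $L_1,\dots,L_n$ be linear functions of $A$ that together determine $A$. There is a weighted entropy $\Hw$ with the following properties.

\emph{(a)} $\sum_e\Hw(L_e)=H(A)$ and $\Hw(A)\ge H(A)^2/\sum_eH(L_e)$.

\emph{(b)} Fix $\eta\in(0,1)$, an integer $g\ge1$, and a partition of $[n]$ into leaders and followers. The followers arrive one at a time. Each is offered at least $g$ leaders, by a fixed rule that may depend on the earlier choices, and joins one of them. A group consists of a leader and the followers that joined it. The choices can be made so that every function $X$ of $A$ satisfies
\begin{equation}\label{eq:group}
H(X)\ge(1-\eta)\sum_{\text{groups }I}\Big(\sum_{e\in I}\Hw(L_e)-\Hw(L_I\mid X)\Big)-\Lambda,
\qquad
\Lambda=\frac1{\eta g}\sum_{\text{followers }e}H(L_e).
\end{equation}
\end{lemma}

The groups are chosen before $X$. We may therefore take $X$ to be the broadcast for a shuffle built from the groups. Note also that each group contributes a nonnegative term to \eqref{eq:group}.

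\subsection{Deduction of Theorem \ref{th:con}}
Take a scheme with linear storage and load $R$. Fix an iteration and its history, and drop the superscript $t$. Let $\eta\in(0,1)$ and $1\le g\le K$.

\emph{First bound.} Apply Lemma~\ref{lem:group} to $Z_1,\dots,Z_K$, which determine $A$ by \eqref{eq:proc}. Since $\sum_kH(Z_k)\le MNd$, part (a) gives
\[
\sum_k\Hw(A_k)\ge\Hw(A)\ge Nd/M .
\]
Let the followers be the $K-g$ workers with the largest $\Hw(A_k)$, and offer each of them all $g$ leaders.

List each resulting group as $I=\{k_0,k_1,\dots,k_j\}$, with leader $k_0$. Consider the shuffle that gives $A_{k_i}$ to worker $k_{i-1}$ for $1\le i\le j$, and $A_{k_0}$ to worker $k_j$, in every group. Let $X$ be its broadcast. By the chain rule, \eqref{eq:dec} and \eqref{eq:proc},
\[
\Hw(Z_I\mid X)\le\Hw(Z_{k_0})+\sum_{i=1}^j\Hw(Z_{k_i}\mid A_{k_i})
=\sum_{k\in I}\Hw(Z_k)-\sum_{i=1}^j\Hw(A_{k_i}).
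\]
The sum over groups in \eqref{eq:group} is thus at least the sum of $\Hw(A_k)$ over the followers, which is at least $(1-g/K)Nd/M$. Hence
\begin{equation}\label{eq:b1}
\frac RN\ge\frac{(1-\eta)(1-g/K)}{M}-\frac{M}{\eta g}.
\end{equation}

\emph{Second bound.} Apply the lemma to the $2K$ functions $Z_1,\dots,Z_K,A_1,\dots,A_K$. For the new weighted entropy, part (a) gives $\sum_k\Hw(A_k)\ge Nd/(M+1)$. Let the followers be the $K-g$ batches with the largest $\Hw(A_k)$. Offer each of them the storages $Z_k$ not yet chosen, of which there are at least $g$.

Every group is a singleton or a pair $\{Z_k,A_j\}$. Choose a permutation of the batches that gives $A_j$ to worker $k$ for every such pair, and let $X$ be its broadcast. By \eqref{eq:dec} we have $\Hw(Z_k,A_j\mid X)\le\Hw(Z_k)$, so the pair contributes at least $\Hw(A_j)$ to the sum in \eqref{eq:group}. Hence
\begin{equation}\label{eq:b2}
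\frac RN\ge\frac{(1-\eta)(1-g/K)}{M+1}-\frac{1}{\eta g}.
\end{equation}

\emph{Choice of parameters.} For $1/K\le\eta<1$ take $g=\lceil\eta K\rceil$, so that $\eta\le g/K\le2\eta$. Then \eqref{eq:b1} and \eqref{eq:b2} give
\[
\frac{MR}N\ge1-3\eta-\frac{M^2}{\eta^2K}
\qquad\text{and}\qquad
\frac{MR}N\ge1-3\eta-\frac1M-\frac{M}{\eta^2K}.
\]
Put $\eta=(M^2/K)^{1/3}$ in the first inequality and $\eta=(M/K)^{1/3}$ in the second. This yields the two terms in \eqref{eq:eps}. If the chosen $\eta$ is at least $1$, the corresponding bound is trivial.

If $M\le K^{1/5}$, the first term is at most $4K^{-1/5}$. Otherwise the second is at most $K^{-1/5}+4(M/K)^{1/3}$. Since $1/K\le M/K=S/N\le1$, in both cases $\varepsilon\le5(S/N)^{1/5}$. It remains to prove Lemma~\ref{lem:group}.

\subsection{From dimensions to entropies}
The next lemma is the discrete Brascamp--Lieb inequality in entropy form \cite{Christ}. It is what allows nonlinear broadcasts. For completeness we prove it, by the method of \cite{BCCT}.

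\begin{lemma}\label{lem:BL}
Let $B_1,\dots,B_v$ be linear maps on a finite-dimensional $\F$-space $V$, and let $c_1,\dots,c_v,\delta\ge0$. Suppose that $\dim W\le\delta+\sum_jc_j\dim B_j(W)$ for every subspace $W\subseteq V$. Then $H(\xi)\le\delta+\sum_jc_jH(B_j\xi)$ for every $V$-valued random variable $\xi$.
\end{lemma}
\begin{proof}
We use induction on $\dim V$. The vectors $(c_1,\dots,c_v,\delta)$ that satisfy the hypothesis form a polyhedron in the nonnegative orthant. The linear function $\delta+\sum_jc_jH(B_j\xi)$ attains its minimum at a vertex, so it suffices to treat vertices.

Suppose the constraint of some $W$ with $0\ne W\ne V$ is tight. Subtract it from the constraints of the subspaces containing $W$. This shows that the induced maps $V/W\to B_j(V)/B_j(W)$ satisfy the hypothesis with $\delta=0$. The restrictions to $W$ satisfy it with the given $\delta$. By induction,
\begin{align*}
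H(\xi\bmod W)&\le\sum_jc_jH\big(B_j\xi\bmod B_j(W)\big),\\
H(\xi\mid\xi\bmod W)&\le\delta+\sum_jc_jH(B_j\xi\mid\xi\bmod W).
\end{align*}
Since $\xi\bmod W$ determines $B_j\xi\bmod B_j(W)$, adding these gives the result.

Otherwise at most two subspace constraints are tight. A vertex has at least $v+1$ tight constraints, so all $c_j$ vanish except possibly one, say $c_1$. Then
\[
H(\xi)-c_1H(B_1\xi)\le\dim\ker B_1+(1-c_1)H(B_1\xi)
\le\max\{\dim\ker B_1,\ \dim V-c_1\rank B_1\}.
\]
This is at most $\delta$, by the constraints for $W=\ker B_1$ and $W=V$. This case also covers $\dim V\le1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:group}}
Put $D=H(A)=Nd$. We identify each $L_e$ with a linear map on $\F^D$, and extend it to the algebraic closure $\Fb$.

\medskip\noindent\emph{Step 1: the weighted entropy.}
We construct the Harder--Narasimhan filtration. For a subspace $W\subseteq\Fb^D$, let $\varphi(W)=\sum_e\dim L_e(W)$. Let $s_1$ be the minimum of $\varphi(W)/\dim W$ over $W\ne0$. The $L_e$ are jointly injective, so $s_1\ge1$.

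The function $\varphi(W)-s_1\dim W$ is nonnegative and submodular. The subspaces on which it vanishes are therefore closed under sums, and there is a unique largest one, $W_1$. By uniqueness, $W_1$ is fixed by the Frobenius map of $\Fb$ over $\F$. Its reduced echelon basis thus has entries in $\F$.

Repeat the construction for the induced maps $\Fb^D/W_1\to L_e(\Fb^D)/L_e(W_1)$, and continue. We obtain subspaces
\[
0=W_0\subset W_1\subset\dots\subset W_p=\Fb^D,
\]
all defined over $\F$, and slopes $1\le s_1<\dots<s_p\le n$. The slopes increase strictly because each $W_i$ was chosen maximal. We use the same symbols for the corresponding spaces over $\F$.

Let $U_i=W_i/W_{i-1}$ have dimension $u_i$. Let $L^i_e:U_i\to L_e(W_i)/L_e(W_{i-1})$ be the induced map, and let $r^i_e$ be its rank. By construction,
\begin{equation}\label{eq:ss}
\sum_ir^i_e=H(L_e),\qquad\sum_er^i_e=s_iu_i,\qquad
\sum_e\dim L^i_e(W)\ge s_i\dim W
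\end{equation}
for every $\Fb$-subspace $W\subseteq U_i$.

Define $\Hw$ by $Y_l=A\bmod W_l$ and $w_l=1/s_l-1/s_{l+1}$ for $1\le l\le p$, where $1/s_{p+1}=0$. Note that $\sum_{l\ge i}w_l=1/s_i$. Given $Y_l$, the data-set is uniform on a coset of $W_l$. Hence
\[
\Hw(L_e)=\sum_i\frac{r^i_e}{s_i},\qquad\Hw(A)=\sum_i\frac{u_i}{s_i}.
\]
By \eqref{eq:ss}, $\sum_e\Hw(L_e)=\sum_iu_i=D$. By the Cauchy--Schwarz inequality, $\Hw(A)\ge D^2/\sum_is_iu_i=D^2/\sum_eH(L_e)$. This proves (a).

\medskip\noindent\emph{Step 2: an interpolation problem with no nonzero solution.}
We will twice use the following fact. If a square polynomial matrix has corank $\ell$ at a point, then its determinant vanishes there to order at least $\ell$.

Let $a>D$ be an integer large enough that $c=\lceil\eta a\rceil<a$. Put $b_i=\lfloor(a-D)s_i\rfloor$, and let $\mathcal P_i$ be the $\Fb$-space of polynomials $f(T)$ of degree less than $b_i$ with coefficients in $U_i$. Choose $\gamma\in\Fb^{\times}$ of multiplicative order greater than $a(n+1)$, and put $t_e=\gamma^{ae}$. For $t\in\Fb$, the \emph{long window} at $t$ consists of the points $\gamma^jt$ with $0\le j<a$. The \emph{short window} at $t$ consists of those with $0\le j<a-c$.

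Each index $e$ will have a current window. Let $\mathcal N_i$ be the space of $f\in\mathcal P_i$ such that, for every $e$, the polynomial $L^i_ef$ vanishes on the current window of $e$. Initially $e$ has the long window at $t_e$. These windows are disjoint, and we claim that initially $\mathcal N_i=0$.

Suppose $0\ne f\in\mathcal N_i$. Let $W$ be the span of its coefficients, and let $v=\dim W$. The coordinates $f_1,\dots,f_v$ of $f$ in a basis of $W$ are linearly independent polynomials. We may therefore choose the basis so that their degrees are distinct. Following \cite{GK}, consider
\[
\Delta(T)=\det\big[f(T),\,f(\gamma T),\,\dots,\,f(\gamma^{v-1}T)\big].
\]
Its coefficient in degree $\sum_h\deg f_h$ is a nonzero multiple of the Vandermonde determinant of the distinct elements $\gamma^{\deg f_h}$. So $\Delta\ne0$, and $\deg\Delta<vb_i$.

At $T=\gamma^jt_e$ with $0\le j\le a-v$, every column lies in $W\cap\ker L^i_e$. Hence $\Delta$ vanishes there to order at least $\dim L^i_e(W)$. By \eqref{eq:ss}, $\Delta$ has at least $(a-v+1)s_iv\ge vb_i$ zeros counted with multiplicity. This is a contradiction.

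\medskip\noindent\emph{Step 3: moving the windows.}
First give each leader $h$ the short window at $t_h$. This removes $c$ evaluation points, so it raises $\dim\mathcal N_i$ by at most $cr^i_h$.

Next process the followers in order. A follower $e$ that joins leader $h$ receives the short window at $t_h$. To choose $h$, fix $i$ and write $r=r^i_e$. Let $\mathcal C\subseteq\mathcal P_i$ be the space cut out by the current conditions of all indices other than $e$. Consider the linear map on $\mathcal C$ that evaluates $L^i_ef$ on a window. Let $\nu(t)$ be its rank for the long window at $t$, and let $\nu'_h$ be its rank for the short window at $t_h$. Put
\[
\nu^*=\max_{t\in\Fb}\nu(t)\le ar,\qquad\ell^i_h=\max\{0,\ \nu^*-\nu'_h-cr\}.
\]
If $e$ joins $h$, then $\dim\mathcal N_i$ changes by $\nu(t_e)-\nu'_h\le cr+\ell^i_h$.

In a fixed basis of $\mathcal C$, the matrix of the long-window map has entries that are polynomials in $t$ of degree less than $b_i$. Some $\nu^*\times\nu^*$ minor is a nonzero polynomial, of degree at most $\nu^*b_i\le a^2rs_i$. (If $\nu^*=0$, take the constant $1$.)

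For $0\le j\le c$, the long window at $\gamma^{-j}t_h$ consists of the short window at $t_h$ and $c$ further points. Hence $\nu(\gamma^{-j}t_h)\le\nu'_h+cr$, and the minor vanishes at $\gamma^{-j}t_h$ to order at least $\ell^i_h$. These points are distinct for distinct pairs $(h,j)$. Counting zeros gives
\[
\eta a\sum_{\text{leaders }h}\ell^i_h\le a^2r^i_es_i .
\]
Divide by $\eta as_i$ and sum over $i$, to get $\sum_h\sum_i\ell^i_h/s_i\le aH(L_e)/\eta$. At least $g$ leaders are offered, so one of them satisfies
\[
\sum_i\frac{\ell^i_h}{s_i}\le\frac{aH(L_e)}{\eta g}.
\]
Let $e$ join this leader. When all followers have been processed,
\begin{equation}\label{eq:ker}
\sum_i\frac{\dim\mathcal N_i}{s_i}\le c\sum_{e,i}\frac{r^i_e}{s_i}+a\Lambda=cD+a\Lambda .
\end{equation}

\medskip\noindent\emph{Step 4: a dimension inequality for the groups.}
For a group $I$, let $L^i_I=(L^i_e)_{e\in I}$ be the joint map on $U_i$. Define
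\[
\delta_i=\max_{W}\Big\{\dim W-\frac{1-\eta}{s_i}\sum_I\dim L^i_I(W)\Big\}\ge0,
\]
where $W$ ranges over the subspaces of $U_i$ defined over $\F$.

All members of a group now share one window of $a-c\le(1-\eta)a$ points. On polynomials with coefficients in $W$, group $I$ therefore imposes at most $(1-\eta)a\dim L^i_I(W)$ linear conditions. Thus
\[
\dim\mathcal N_i\ge b_i\dim W-(1-\eta)a\sum_I\dim L^i_I(W).
\]
Since $b_i\ge(a-D-1)s_i$, it follows that $\delta_i\le\dim\mathcal N_i/(as_i)+D(D+1)/a$. With \eqref{eq:ker}, this gives $\sum_i\delta_i\le\eta D+\Lambda+O(1/a)$.

The $\delta_i$ depend on $a$ only through the grouping, and there are finitely many groupings. Some grouping therefore occurs for arbitrarily large $a$. We fix it, and it satisfies
\begin{equation}\label{eq:delta}
\sum_i\delta_i\le\eta D+\Lambda .
\end{equation}

\medskip\noindent\emph{Step 5: the entropy inequality.}
We now work over $\F$. Let $X$ be any function of $A$. Put $Y_0=A$ and
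\[
Q^i_I=\big(L_e(A)\bmod L_e(W_i)\big)_{e\in I},\qquad0\le i\le p .
\]
Given $X$ and $Y_i$, the variable $Y_{i-1}$ lies in a known coset of $U_i$. On this coset, $Q^{i-1}_I$ is an affine function of $Y_{i-1}$ with linear part $L^i_I$. Applying Lemma~\ref{lem:BL} to each conditional distribution and averaging, we get
\begin{equation}\label{eq:level}
H(Y_{i-1}\mid X,Y_i)\le\delta_i+\frac{1-\eta}{s_i}\sum_IH(Q^{i-1}_I\mid X,Y_i).
\end{equation}

We have $Q^0_I=L_I$, and $Q^{i-1}_I$ determines $Q^i_I$. Moreover, $Y_i$ determines both $Q^i_I$ and $Y_l$ for $l\ge i$. Hence
\[
H(L_I\mid X,Y_l)=\sum_{i=1}^lH(Q^{i-1}_I\mid Q^i_I,X,Y_l)\ge\sum_{i=1}^lH(Q^{i-1}_I\mid X,Y_i).
\]
Multiplying by $w_l$ and summing over $l$ gives
\[
\Hw(L_I\mid X)\ge\sum_i\frac1{s_i}H(Q^{i-1}_I\mid X,Y_i).
\]
Now sum \eqref{eq:level} over $i$. The left side becomes $H(A\mid X)$, because $Y_p$ is constant. Using the last inequality and \eqref{eq:delta},
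\[
H(A\mid X)\le\eta D+\Lambda+(1-\eta)\sum_I\Hw(L_I\mid X).
\]
Since $H(X)=D-H(A\mid X)$ and $D=\sum_e\Hw(L_e)$, this is \eqref{eq:group}. The proofs of Lemma~\ref{lem:group} and Theorem~\ref{th:con} are complete.

\begin{remark}[Scope of the converse]
The proof uses a single iteration and only the total storage of the workers. It therefore also covers unequal storage sizes with average $S$. By the reduction of Section~\ref{sec:red}, which does not need linear delivery, it applies as well to coded caching with $K$ users, $K$ files and linear placement. For a fixed integer cache size $j$, it shows that the load $(K-j)/(j+1)$ of \cite{MAN} is optimal to first order in that class as $K\to\infty$.
\end{remark}

\section{Conclusions}
With linear storage and arbitrary delivery, the optimal worst-case load of data shuffling is $(1+o(1))N^2/(KS)$ whenever $S/N\to0$. For a fixed storage of $M$ batches and many workers, coding the storage gives a first-order gain exactly when $M$ is not an integer.

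The bounds do not determine the exact load for a fixed number of workers, or the leading constant when $S$ is a fixed fraction of $N$. The converse does not cover nonlinear storage. The schemes also split each point into a very large number of pieces, and it would be useful to approach the same curve with less splitting.

\end{document}
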